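# The Convergence of Lookahead-Replicate in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lookahead-Replicate (LR), a reinforcement-learning algorithm that trains its target network to match the values of its online network. We first observe that the hypotheses of the existing convergence theorem for LR cannot be met. We then prove global linear convergence for every discount factor $\gamma$ and any number of inner steps. The two networks may be overparameterized, nonlinear, and of different architectures. Each Jacobian may vary by $c(1-\gamma)^{3/4}$ times its least nonzero singular value, where $c$ is an absolute constant. A divergent example shows that the exponent $3/4$ is optimal.

## 1 Introduction

Value-based reinforcement learning commonly fits an online network to bootstrapped targets computed by a second network. In temporal-difference (TD) learning with hard updates, the second network is a periodic copy of the first (Mnih et al., 2015). Asadi et al. (2024) proposed to train it by regression instead. Their LR algorithm needs only the values of the two networks to agree, so it can exploit overparameterization and can use two different architectures.

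Does LR converge in these settings? Its published guarantee does not decide the question. That guarantee assumes strong convexity, which excludes overparameterization, together with an inequality that no function class satisfies.

We answer the question for classes whose Jacobians stay close to a fixed matrix. These include all linear classes and, after localization, wide neural networks. LR converges linearly with standard step sizes and inner loops of any length, at a rate that is optimal up to a constant factor. The amount of nonlinearity that is safe for all these schedules is $\Theta((1-\gamma)^{3/4})$, regardless of conditioning. The same threshold holds for TD with hard updates.

## 2 Background

Fix a policy in a finite Markov decision process. Let $P$ be its transition matrix, assumed irreducible, and $\bar r$ its reward vector. Let $\gamma\in[0,1)$, and write $\delta=1-\gamma$ throughout.

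Let $D$ be the diagonal matrix of the stationary distribution $d$. The space $\mathbb V$ of value functions carries the inner product $x^\top Dy$, and parameter spaces are Euclidean. All norms, adjoints, projections and singular values refer to these inner products. For $M\succeq0$ we write $\|x\|_M^2=\langle x,Mx\rangle$. Jensen's inequality gives $\|P\|\le1$ (Tsitsiklis & Van Roy, 1997), so $\mathcal Tv=\bar r+\gamma Pv$ has a unique fixed point $v^\star$.

We denote the online network by $u_w$ and the target network by $v_\theta$. Iteration $t$ of LR consists of two calls.

- **Lookahead.** Starting at $w^t$, take $K_L$ gradient steps of size $\alpha$ on $w\mapsto H(\theta^t,w)=\|u_w-\mathcal Tv_{\theta^t}\|^2$. The result is $w^{t+1}$.
- **Replicate.** Starting at $\theta^t$, take $K_R$ gradient steps of size $\beta$ on $\theta\mapsto G(\theta,w^{t+1})=\|v_\theta-u_{w^{t+1}}\|^2$. The result is $\theta^{t+1}$.

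The goal is to reach
$$\mathcal F_{value}=\{(\theta,w):u_w=\mathcal Tv_\theta,\ v_\theta=u_w\}=\{(\theta,w):u_w=v_\theta=v^\star\}.$$
As in Asadi et al. (2024), gradients are exact and, unless stated otherwise, this set is nonempty. We measure the error by
$$\mathcal E_t=\max\{\|u_{w^t}-v^\star\|,\ \|v_{\theta^t}-v^\star\|\}.$$

## 3 Revisiting the Existing Guarantee

Asadi et al. (2024) consider a single differentiable, $\kappa_1$-Lipschitz class $u=v$. They assume that $\nabla_wH$ is $F_\theta$-Lipschitz in $\theta$ and $L$-Lipschitz in $w$, and that $H$ is $F_w$-strongly convex in $w$. Their main theorem requires, among other things, $F_w>\max\{F_\theta,7\kappa_1^2\}$. A Lipschitz bound in the unweighted norm implies the same bound in ours, so the choice of norm does not affect what follows.

**Claim 1:** These assumptions force $F_w\le2\kappa_1^2$. Hence $F_w>7\kappa_1^2$ never holds.

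**Claim 2:** They also force $\mathcal F_{value}$ to be a single point $(w^\star,w^\star)$.

Indeed, for $(\theta^\star,w^\star)\in\mathcal F_{value}$ and every $w$,
$$\tfrac{F_w}{2}\|w-w^\star\|^2\le H(\theta^\star,w)=\|v_w-v_{w^\star}\|^2\le\kappa_1^2\|w-w^\star\|^2 .$$
This gives Claim 1. It also shows that only $w^\star$ represents $v^\star$, which is Claim 2.

The first defect can be repaired under the same assumptions, with a weaker inequality that can be satisfied.

**Claim 3:** If $2\kappa_1^2F_\theta<F_w^2$ and $\alpha,\beta\in(0,1/L]$, then LR converges linearly for all $K_L,K_R\ge1$.

To see this, recall that a gradient step of size $\alpha$ on $H(\theta^\star,\cdot)$ is a $(1-\alpha F_w)$-Lipschitz map fixing $w^\star$, and similarly for $\beta$. The Lookahead gradient differs from the gradient of this function by at most $F_\theta\|\theta-w^\star\|$. The Replicate gradient differs from it by at most $2\kappa_1^2\|w-w^\star\|$. Choose $c$ with $F_\theta/F_w<c<F_w/(2\kappa_1^2)$. By induction over the inner steps, one iteration multiplies $\max\{\|w-w^\star\|,c\|\theta-w^\star\|\}$ by at most
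$$\max\{1-\alpha(F_w-F_\theta/c),\ 1-\beta(F_w-2\kappa_1^2c)\}<1 .$$

This repair is limited. Claim 2 still applies, and even for the table $v_\theta=\theta$ the condition forces $\gamma<\min d/\max d$. We therefore work in function space from now on.

## 4 Lookahead-Replicate without Strong Convexity

**Definition 4.1.** Let $\Phi$ be a nonzero linear map from a parameter space to $\mathbb V$, with least nonzero singular value $\sigma$. A $C^1$ map $f$ with Jacobian $J$ is *$\varepsilon$-linear around $\Phi$* if, for all $x$,
$$\|J(x)-\Phi\|\le\varepsilon\sigma\qquad\text{and}\qquad\operatorname{rank}J(x)=\operatorname{rank}\Phi .$$

For $\varepsilon<1$, the rank condition is automatic when $\Phi$ is surjective (the overparameterized case) or injective (the underparameterized case). A linear class is $0$-linear, however redundant or ill-conditioned its features are.

### 4.1 An Illustrative Example

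Asadi et al. (2024) simulate LR on two states with features $\phi(1)=(1,2,1)$ and $\phi(2)=(1,1,2)$. This class is $0$-linear around a surjective $\Phi$, and its loss is not strongly convex. Its perturbation $v_\theta(s)=\phi(s)^\top\theta+\varepsilon\sigma\sin\theta_s$ is $\varepsilon$-linear and has nonconvex losses.

The linear class already shows why short inner loops suffice. Measure values from $v^\star$. A call with target $y$ sends $f$ to $f^+=f-A(f-y)$ for some $0\prec A\preceq I$, and
$$\|f^+\|_{A^{-1}}^2-\|f\|_{A^{-1}}^2=\|y\|^2-\|f\|^2-\|f-y\|_{I-A}^2 .$$
Summing over iterations bounds the total energy of the outputs by that of the targets, plus a constant. The Bellman operator shrinks energy by $\gamma^2$, so the loop formed by the two networks is stable.

Nonlinearity adds an error of order $\varepsilon$ to this identity, so the identity alone tolerates only $\varepsilon\lesssim\delta$. We pair it with a second identity for the increments $f^+-f$. The slack in each identity then absorbs the leading error in the other.

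### 4.2 Convergence Analysis

**Assumption 4.2.** The classes $u$ and $v$ are $\varepsilon$-linear around $\Phi_L$ and $\Phi_R$, with least nonzero singular values $\sigma_L$ and $\sigma_R$. The step sizes satisfy
$$0<2\alpha\|\Phi_L\|^2\le\min\{1,K_L/2\},\qquad 0<2\beta\|\Phi_R\|^2\le\min\{1,K_R/2\}.$$

This allows the usual inverse-smoothness step for the linearized loss, halved when a call has only one step. Put
$$a_L=1-(1-2\alpha\sigma_L^2)^{K_L},\qquad a_R=1-(1-2\beta\sigma_R^2)^{K_R},\qquad a=\min\{a_L,a_R\}.$$

**Theorem 4.3.** *Let $K_L,K_R\ge1$, and let Assumption 4.2 hold with $\varepsilon\le10^{-3}(1-\gamma)^{3/4}$. From every initialization,*
$$\mathcal E_t\le\frac{10}{a^{1/2}\delta^{3/4}}\Big(1-\frac{a\delta}{20}\Big)^t\mathcal E_0 .$$
*Moreover, $(\theta^t,w^t)$ converges at the same geometric rate to a point of $\mathcal F_{value}$.*

Appendix A proves the theorem and the three corollaries below.

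The rate is optimal up to the factor $20$. With one state and linear classes, the iteration matrix has characteristic polynomial
$$(z-1+a_L)(z-1+a_R)-\gamma a_La_Rz.$$
Its value at $z=1-a\delta$ is $-\gamma a^2\delta(1-\max\{a_L,a_R\})\le0$, so some eigenvalue is at least $1-a\delta$. Nor can one ask for a Euclidean contraction at every iteration: exact fits send the error $(\theta,w)=(1,0)$ to $(\gamma,\gamma)$.

**Corollary 4.4 (Linear classes).** *Let $u,v$ be linear, with step sizes as in Assumption 4.2, and let $\Pi_L,\Pi_R$ project onto their ranges. Let $\bar v$ be the fixed point of $\Pi_R\Pi_L\mathcal T$ and $\bar u=\Pi_L\mathcal T\bar v$. Even if $\mathcal F_{value}$ is empty, the bound of Theorem 4.3 holds with errors measured from $\bar u$ and $\bar v$.*

**Corollary 4.5 (Hard updates).** *Suppose $u$ represents $v^\star$, and $u,\alpha,K_L$ satisfy the conditions of Theorem 4.3. Then TD with a hard update every $K_L$ steps obeys the same bound, with $a=a_L$.*

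For the last corollary, embed the states as unit vectors $\phi(s)$ and consider networks
$$s\mapsto m^{-1/2}\sum_{i=1}^mc_i\tanh(W_i^\top\phi(s)).$$
The $c_i$ are fixed independent random signs. The trained weights $W_i$ start as independent standard Gaussian vectors. Assume that the tangent kernel
$$\Gamma_{ss'}=\phi(s)^\top\phi(s')\,\mathbb E\big[\tanh'(W_1^\top\phi(s))\tanh'(W_1^\top\phi(s'))\big]$$
is positive definite.

**Corollary 4.6 (Wide networks).** *Fix $\alpha,\beta\in(0,1/4]$. With probability tending to one as both widths grow, LR converges linearly to a point of $\mathcal F_{value}$, simultaneously for all $K_L,K_R\ge1$. If the networks share their width and signs but have independent initial weights, then with probability tending to one the limit has $\theta\ne w$.*

## 5 A Divergent Example

**Theorem 5.1.** *There are absolute constants $C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $K_R\ge K_L\ge2$. There exist a Markov chain and a $C^\infty$ class $u=v$ with $\mathcal F_{value}\ne\emptyset$, which is $\varepsilon$-linear around a surjective $\Phi$ with*
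$$\varepsilon\le C\big(\delta\min\{K_L,\log(1/\delta)\}\big)^{3/4},$$
*such that $\mathcal E_t\to\infty$ from some initialization when*
$$2\alpha\|\Phi\|^2=2\beta\|\Phi\|^2=\min\{1,\log(1/\delta)/K_L\}.$$
*The same statement holds for TD with a hard update every $K_L$ steps.*

The proof is in Appendix B. Taking $K_L=2$ shows that the tolerance in Theorem 4.3 and Corollary 4.5 is optimal up to an absolute constant. Taking $K_L$ large gives divergence with arbitrarily small steps, at the cost of a logarithmic factor. A larger tolerance is possible if each entire call is restricted to the length of one small step (Remark A.6).

## 6 Related Work

The only earlier analysis of LR that we know is that of Asadi et al. (2024), which builds on the analysis of TD by Asadi et al. (2023). Van der Werf et al. (2026) extend the latter to sampled updates. These TD results allow any period, but they need the inner step to be a strict contraction in parameter space, which excludes overparameterization. Claim 3 uses their style of argument.

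Lee & He (2019), Fellows et al. (2023), Che et al. (2024) and Lee (2026) analyze hard updates with accurate or sufficiently long inner loops. Several of these works treat off-policy data, which we do not. Wu et al. (2025) view a linear inner loop as a preconditioner, and our matrix $A$ is its function-space form.

For nonlinear TD without a target network, Tsitsiklis & Van Roy (1997) gave a divergent spiral. Our example borrows their use of a rotating chain. Brandfonbrener & Bruna (2020) prove convergence when the kernel is well conditioned relative to the irreversibility of the chain, and Cai et al. (2019) treat wide networks with a projection step.

Closest to our assumption is the work of Agazzi & Lu (2021) on continuous-time TD without a target network, in the lazy regime of Chizat et al. (2019). They use an inverse-kernel energy and a constant-rank condition, as we do. Their overparameterized argument confines the Jacobian drift to order $1-\gamma$.

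Bounded Jacobian deviation, and the path-length argument behind Corollary 4.6, come from supervised learning (Oymak & Soltanolkotabi, 2019). Closing a feedback loop with energy bounds is the small-gain method of Zames (1966). Lessard et al. (2016) apply related exponentially weighted inequalities to optimization algorithms.

## 7 Conclusion

LR converges in the settings that motivated it, namely redundant parameters and distinct function classes. It needs neither long inner loops nor a separation of time scales. The nonlinearity it tolerates uniformly over standard schedules is of order exactly $(1-\gamma)^{3/4}$.

## 8 Future Work

Our results concern exact gradients and on-policy evaluation. They do not cover sampled updates, control, or nonlinear classes that fail to represent $v^\star$. We have not optimized constants. We also do not know whether the factor $\min\{K_L,\log(1/\delta)\}^{3/4}$ in Theorem 5.1 is necessary for each prescribed period.

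## References

- Agazzi, A., Lu, J. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. MSML, 2021.
- Asadi, K., Sabach, S., Liu, Y., Gottesman, O., Fakoor, R. TD convergence: an optimization perspective. NeurIPS, 2023.
- Asadi, K., Liu, Y., Sabach, S., Yin, M., Fakoor, R. Learning the target network in function space. ICML, 2024.
- Brandfonbrener, D., Bruna, J. Geometric insights into the convergence of nonlinear TD learning. ICLR, 2020.
- Cai, Q., Yang, Z., Lee, J. D., Wang, Z. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027, 2019.
- Che, F., et al. Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. ICML, 2024.
- Chizat, L., Oyallon, E., Bach, F. On lazy training in differentiable programming. NeurIPS, 2019.
- Fellows, M., Smith, M., Whiteson, S. Why target networks stabilise temporal difference methods. ICML, 2023.
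- Lee, D. Target updates may stabilize linear Q-learning: periodic and soft dynamics. arXiv:2606.02645, 2026.
- Lee, D., He, N. Target-based temporal difference learning. ICML, 2019.
- Lessard, L., Recht, B., Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
- Mnih, V., et al. Human-level control through deep reinforcement learning. Nature, 2015.
- Oymak, S., Soltanolkotabi, M. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
- Tsitsiklis, J. N., Van Roy, B. An analysis of temporal-difference learning with function approximation. IEEE Trans. Autom. Control, 1997.
- van der Werf, I., Rozada, S., Marques, A. G. A contraction framework for stochastic operators with bootstrapping: application to TD learning. arXiv:2609.29961, 2026.
- Wu, Z., Greenwald, A., Parr, R. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. NeurIPS, 2025.
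- Zames, G. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. IEEE Trans. Autom. Control, 1966.

## A Proof of Theorem 4.3

Both calls fit an $\varepsilon$-linear map $f$ to a fixed target $y$. We subtract $v^\star$ from all values, so that $f$ has a zero. We also rescale the parameter by $\sqrt{2\alpha}$ or $\sqrt{2\beta}$, which preserves $\varepsilon$. A call then reads
$$x_{k+1}=x_k-J(x_k)^*e_k,\qquad e_k=f(x_k)-y,\qquad 0\le k<K,$$
with $\|\Phi\|^2\le\min\{1,K/2\}$. We write $e=e_0$ and
$$\mu=\sigma^2,\qquad S=I-\Phi\Phi^*,\qquad Q=S^K,\qquad A=I-Q.$$
Let $\Pi$ project onto $U=\operatorname{range}\Phi$, and let $Z=(\ker\Phi)^\perp$. The map $A$ vanishes on $U^\perp$ and satisfies $aI\preceq A\preceq I$ on $U$. Its inverse, and that of $\Phi\Phi^*$, are taken on $U$. The pseudoinverse $\Phi^\dagger$ has norm $1/\sigma$.

The map $g=f-\Phi$ is $\varepsilon\sigma$-Lipschitz, and
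$$x_{k+1}-x_k=-\Phi^*e_k-b_k,\qquad\|b_k\|\le\varepsilon\sigma\|e_k\|.$$
For any linear map $M$ with $\|M\|\le1$, expanding $\|r-M(M^*r+\zeta)\|^2$ gives
$$\|(I-MM^*)r-M\zeta\|^2\le\|r\|^2-\|M^*r\|^2+\|\zeta\|^2.\tag{1}$$
Taking $M=\Phi$ and $\zeta=0$, and telescoping, we obtain
$$\sum_{j\ge0}\|\Phi^*S^je\|^2\le\|e\|^2.\tag{2}$$

The first four lemmas need only $\varepsilon\le10^{-3}$.

**Lemma A.1.** *Given $x,x'$, there is a unique $z\in Z$ with $f(x-z)=f(x')$. With $b=f(x)-f(x')$, it satisfies*
$$\|(I-\Pi)b\|\le\|b-\Phi z\|\le2\varepsilon\|\Pi b\|.$$

*Proof.* Fix $x'$. For $z\in Z$, the equation $\Pi f(x-z)=\Pi f(x')$ is equivalent to
$$z=\Phi^\dagger\big(\Phi x+g(x-z)-f(x')\big).$$
The right side is an $\varepsilon$-contraction on $Z$, so there is a unique solution $z(x)$. It is $C^1$ by the implicit function theorem, and $z(x')=0$.

Everywhere, $\Pi J$ is injective on $Z$, so the rank condition gives $\ker\Pi J=\ker J$. Since $\Pi f(x-z(x))$ is constant, the derivative of $f(x-z(x))$ vanishes. Hence $f(x-z(x))=f(x')$.

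Finally, $b-\Phi z=g(x)-g(x-z)$ has norm at most $\varepsilon\sigma\|z\|\le\varepsilon\|\Phi z\|$. Thus $\|\Phi z\|\le\|\Pi b\|/(1-\varepsilon)$, and the inequalities follow. ∎

**Lemma A.2.** *For all $k$, $\|e_k-S^ke\|\le4\varepsilon\|e\|$.*

*Proof.* We have $\Pi e_{j+1}=S\Pi e_j-\Phi\zeta_j$, where $\zeta_j=b_j-\Phi^\dagger(g(x_{j+1})-g(x_j))$ satisfies
$$\|\zeta_j\|\le\varepsilon\|\Phi^*e_j\|+(1+\varepsilon)\varepsilon\sigma\|e_j\|.\tag{3}$$
So $r_j=\Pi(e_j-S^je)$ obeys $r_{j+1}=Sr_j-\Phi\zeta_j$ with $r_0=0$.

Suppose the lemma holds for all $j\le k$. For these $j$,
$$\|\zeta_j\|^2\le3\varepsilon^2\big(\|\Phi^*r_j\|^2+\|\Phi^*S^je\|^2+1.1\mu\|e\|^2\big).$$
By (1) and $\|\Phi^*r_j\|^2\ge\mu\|r_j\|^2$,
$$\|r_{j+1}\|^2\le(1-0.9\mu)\|r_j\|^2+3\varepsilon^2\big(\|\Phi^*S^je\|^2+1.1\mu\|e\|^2\big).$$
Unrolling this and using (2) gives $\|r_{k+1}\|\le3\varepsilon\|e\|$.

On $U^\perp$ we have $S=I$, so the remaining component of $e_{k+1}-S^{k+1}e$ is $(I-\Pi)(e_{k+1}-e)$. By Lemma A.1 its norm is at most
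$$2\varepsilon\|\Pi(e_{k+1}-e)\|\le2\varepsilon(1+3\varepsilon)\|e\|.$$
The two components are orthogonal, so their sum has norm at most $4\varepsilon\|e\|$. ∎

The next lemma refines this bound. An error made early in a call is damped by the later steps, and an error made late is generated by a residual that has already been damped.

**Lemma A.3.** *Let $\xi=e_K-Qe$. For every $h\in\mathbb V$,*
$$|\langle\xi,h\rangle|\le8\varepsilon\big(\|e\|\|h\|_Q+\|e\|_Q\|h\|\big)+32\varepsilon^2\|e\|\|h\|.$$

*Proof.* Put $\xi_{i,j}=e_j-S^{j-i}e_i$ for $i\le j$. Lemma A.2, started at $x_i$ and then at $x_0$, gives
$$\|\xi_{i,j}\|\le4\varepsilon\|e_i\|\le4\varepsilon\|S^ie\|+16\varepsilon^2\|e\|.$$
With $m=\lfloor K/2\rfloor$ and $m'=K-m$, we have
$$\xi=S^{m'}\xi_{0,m}+S^m\xi_{m,m'}+\xi_{m',K}.$$
Since $S^{2m'}\preceq Q$,
$$|\langle\xi,h\rangle|\le4\varepsilon\big(\|e\|\|h\|_Q+\|S^me\|\|S^mh\|+\|e\|_Q\|h\|\big)+32\varepsilon^2\|e\|\|h\|.$$
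Every vector $b$ satisfies $\|S^mb\|^2\le2\|b\|\|b\|_Q$. For $K\ge2$, this follows from $\|S^mb\|^2\le\|b\|\|S^{2m}b\|$ and $4m\ge K$. For $K=1$, it follows from $Q\succeq I/2$. The AM–GM inequality now gives
$$\|S^me\|\|S^mh\|\le\|e\|\|h\|_Q+\|e\|_Q\|h\|.\qquad∎$$

The energy of Section 4.1 multiplies errors by $A^{-1}$, which can be large. A change of coordinates avoids this loss.

**Lemma A.4.** *There is a $U$-valued map $\psi$, independent of $y$, such that $\|\psi(x)-f(x)\|\le2\varepsilon\|f(x)\|$ for all $x$, and every call satisfies*
$$\psi(x_K)=\psi(x_0)-A(e+\chi)\quad\text{for some }\chi\text{ with }\|\chi\|\le8\varepsilon\|e\|.$$

*Proof.* Since $(1-\lambda)^K\le1/(1+K\lambda)$ on $[0,1]$, diagonalizing $\Phi\Phi^*$ gives
$$\|A^{-1}b\|\le\|b\|+\|(K\Phi\Phi^*)^{-1}b\|\qquad(b\in U).\tag{4}$$

*Case $K\mu\ge1$.* Take $\psi=\Pi f$ and $\chi=-A^{-1}\Pi\xi$. Here $\|A^{-1}\|\le2$, so Lemmas A.1 and A.2 give both claims.

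*Case $K\mu<1$.* Let $z(x)\in Z$ solve $f(x-z(x))=0$, and take $\psi(x)=\Phi z(x)$. Lemma A.1 gives the first claim. For the second, define
$$p_k=-\sum_{j<k}\Phi^*S^je,\qquad q_k=x_k-x_0-p_k,\qquad n_k=g(x_k)-g(x_0),$$
and let $\bar q=\max_{k\le K}\|q_k\|$. By (2), $\|p_k\|\le\sqrt K\|e\|$, so $\|n_k\|\le\varepsilon\sigma(\sqrt K\|e\|+\bar q)$. Since $\Phi p_k=S^ke-e$,
$$e_k-S^ke=\Phi q_k+n_k,\qquad q_{k+1}=(I-\Phi^*\Phi)q_k-\Phi^*n_k-b_k.$$
By (1) with $M=\Phi^*$, the terms $n_j$ contribute at most $(\sum_{j<k}\|n_j\|^2)^{1/2}$ to $\|q_k\|$. The terms $b_j$ contribute at most $\sum_{j<k}\|b_j\|$. Therefore
$$\bar q\le\sqrt K\varepsilon\sigma(\sqrt K\|e\|+\bar q)+K\varepsilon\sigma(1+4\varepsilon)\|e\|.$$
As $\sqrt K\sigma<1$, we get $\bar q\le2.1K\varepsilon\sigma\|e\|$, and then $\|\Phi q_K\|\le\|\xi\|+\|n_K\|\le5.1\varepsilon\|e\|$. By (4),
$$\|A^{-1}\Phi q_K\|\le\|\Phi q_K\|+\bar q/(K\sigma)\le7.2\varepsilon\|e\|.$$

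Next, $\nu=(x_K-z(x_K))-(x_0-z(x_0))$ is a difference of two zeros of $f$. Its component in $\ker\Phi$ equals that of $q_K$. Hence
$$\|\Phi\nu\|\le\varepsilon\sigma\|\nu\|\le\varepsilon\|\Phi\nu\|+\varepsilon\sigma\bar q,$$
which gives $\|\Phi\nu\|\le2.2\varepsilon^2K\mu\|e\|$. Since $\|A^{-1}\|\le2/(K\mu)$, we have $\|A^{-1}\Phi\nu\|\le4.4\varepsilon^2\|e\|$. Finally,
$$\psi(x_K)-\psi(x_0)=-Ae+\Phi q_K-\Phi\nu,$$
so $\chi=A^{-1}\Phi(\nu-q_K)$ has the required properties. ∎

We now consider successive calls. Put $\tau=\sqrt\delta$, $\rho=1-a\delta/10$ and $\kappa=1-\delta/2$. For a sequence $\mathbf f=(f_t)_{t\ge0}$ in $\mathbb V$, write $\Delta f_t=f_{t+1}-f_t$ and
$$\mathcal N(\mathbf f)=\sum_{t\ge0}\rho^{-t}\big(\tau\|f_t\|^2+\|\Delta f_t\|^2\big).$$
Let $\mathcal N_T(\mathbf f)$ be the infimum of $\mathcal N$ over all sequences that agree with $\mathbf f$ up to time $T$. It is finite, nondecreasing in $T$, and at least $\tau\rho^{-T}\|f_T\|^2$.

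**Lemma A.5.** *Let $\varepsilon\le10^{-3}\delta^{3/4}$. Let $x^{t+1}$ result from a call started at $x^t$ with an arbitrary target $y_t$, and put $f_t=f(x^t)$. Then for all $T\ge0$,*
$$\kappa\,\mathcal N_{T+1}(\mathbf f)\le\mathcal N_T(\mathbf y)+\frac{1.01}{a}\|f_0\|^2+\|f_0-y_0\|^2 .$$

*Proof.* Define
$$X_t=\|\psi(x^t)\|_{A^{-1}}^2,\qquad Y_t=\|f_t-y_t\|_A^2,\qquad V_t=\tau X_t+Y_t.$$
Fix $t$, drop the index, and let $e=f-y$. Then
$$V_t\le1.01\,\tau\|f\|^2/a+\|e\|^2.\tag{5}$$
Also $\Delta f=-Ae+\xi$, that is, $e=Qe+\xi-\Delta f$. Lemma A.2 therefore gives
$$\|e\|^2\le3\big(\|e\|_Q^2+\|\Delta f\|^2\big).\tag{6}$$

*Values.* By Lemma A.4,
$$X_{t+1}-X_t=-2\langle\psi(x^t),e+\chi\rangle+\|e+\chi\|_A^2.$$
Since $-2\langle f,e\rangle+\|e\|_A^2=\|y\|^2-\|f\|^2-\|e\|_Q^2$, the bounds in that lemma yield
$$X_{t+1}-X_t\le\|y\|^2-\|f\|^2-\|e\|_Q^2+21\varepsilon\|f\|\|e\|+17\varepsilon\|e\|^2 .$$
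By Young's inequality,
$$X_{t+1}-X_t\le\|y\|^2-\Big(1-\frac\delta4\Big)\|f\|^2-\|e\|_Q^2+\Big(\frac{441\varepsilon^2}{\delta}+17\varepsilon\Big)\|e\|^2.\tag{7}$$
The last coefficient is at most $0.018\tau$.

*Increments.* The next call starts with residual $e+h$, where $h=\Delta f-\Delta y$. Using $Ae=\xi-\Delta f$,
$$Y_{t+1}-Y_t=2\langle Ae,h\rangle+\|h\|_A^2=\|\Delta y\|^2-\|\Delta f\|^2-\|h\|_Q^2+2\langle\xi,h\rangle.$$
Lemma A.3 and Young's inequality give
$$2\langle\xi,h\rangle\le\|h\|_Q^2+\frac\tau2\|e\|_Q^2+96\varepsilon^2\|e\|^2+\frac{160\varepsilon^2}{\tau}\|h\|^2 .$$
Since $\varepsilon^2\le\varepsilon^2/\tau\le10^{-6}\delta$ and $\|h\|^2\le2\|\Delta f\|^2+2\|\Delta y\|^2$,
$$Y_{t+1}-Y_t\le(1+0.001\delta)\|\Delta y\|^2-(1-0.001\delta)\|\Delta f\|^2+\frac\tau2\|e\|_Q^2+0.001\delta\|e\|^2.\tag{8}$$

*Combination.* Add $\tau$ times (7), inequality (8), and $1-\rho$ times (5). The total coefficient of $\|e\|^2$ is at most $0.119\delta$. By (6), this term is at most $0.357\delta(\|e\|_Q^2+\|\Delta f\|^2)$. Its first part is absorbed by the remaining $-\frac\tau2\|e\|_Q^2$. Thus
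$$V_{t+1}-\rho V_t\le(1+0.001\delta)\big(\tau\|y\|^2+\|\Delta y\|^2\big)-(1-0.36\delta)\big(\tau\|f\|^2+\|\Delta f\|^2\big).$$
Multiply by $\rho^{-t}$ and sum. Because $V_t\ge0$ and $\kappa(1+0.001\delta)\le1-0.36\delta$, we get
$$\kappa\mathcal N(\mathbf f)\le V_0+\mathcal N(\mathbf y).$$
Changing the targets after time $T$ changes neither $V_0$ nor $f_0,\dots,f_{T+1}$. Take the infimum over such changes, and bound $V_0$ by (5). ∎

**Proof of Theorem 4.3.** Let $u_t=u_{w^t}-v^\star$ and $v_t=v_{\theta^t}-v^\star$. The Lookahead targets are $\gamma Pv_t$, and the Replicate targets are $u_{t+1}$. At iteration $t$, Lookahead starts with a residual of norm at most $2\mathcal E_t$. By Lemma A.2, $\|u_{t+1}\|\le3.01\mathcal E_t$, so Replicate starts with a residual of norm at most $4.01\mathcal E_t$. The additive terms $C_L,C_R$ in Lemma A.5 therefore satisfy
$$C_L+C_R\le23\mathcal E_0^2/a.$$

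Write $N_u=\mathcal N_{T+1}(\mathbf u)$ and $N_v=\mathcal N_{T+1}(\mathbf v)$. Applying $\gamma P$ to a sequence multiplies $\mathcal N$ by at most $\gamma^2$. Deleting the first term of a sequence does not increase $\mathcal N$. So Lemma A.5 gives
$$\kappa N_u\le C_L+\gamma^2N_v,\qquad\kappa N_v\le C_R+N_u.$$
Both quantities are finite, and $\kappa^2-\gamma^2\ge\delta/4$. Hence
$$\tau\rho^{-(T+1)}\mathcal E_{T+1}^2\le\max\{N_u,N_v\}\le\frac{92\,\mathcal E_0^2}{a\delta}.$$
The stated bound follows from $\sqrt\rho\le1-a\delta/20$.

In rescaled coordinates, a call moves the parameter by at most $2K\|e\|$. The parameter increments are thus $O(\mathcal E_t)$, and the parameters converge at the same rate. By continuity, the limit lies in $\mathcal F_{value}$. ∎

**Remark A.6.** Suppose $2\alpha K_L\|\Phi_L\|^2$ and $2\beta K_R\|\Phi_R\|^2$ are at most $1/2$. Then $Q\succeq I/2$, and the last two terms of (7) have a nonpositive sum whenever $\varepsilon\le10^{-3}\delta^{1/2}$. The theorem then holds with this tolerance, by the same proof with $Y_t$ and the increments omitted.

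**Proof of Corollary 4.4.** For a linear class, projecting the target onto its range does not change the gradient. Subtract $\bar u$ from $u$ and $\bar v$ from $v$. Both shifted classes have a zero, and the targets become $\gamma\Pi_LPv_t$ and $\Pi_Ru_{t+1}$. Projections are nonexpansive, so the preceding proof applies. ∎

**Proof of Corollary 4.5.** Take $v_\theta=D^{-1/2}\theta$, $\beta=1/2$, $K_R=2$ and $v_{\theta^0}=u_{w^0}$. Then $a_R=1$ and $v_{\theta^t}=u_{w^t}$ for all $t$. Thus $(w^t)$ is the TD sequence. ∎

**Proof of Corollary 4.6.** We first localize Theorem 4.3 for surjective $\Phi$. In this case $\Pi=I$ and $\sigma\|e_k\|\le\|\Phi^*e_k\|$. By (1) and (3),
$$\|e_k\|^2-\|e_{k+1}\|^2\ge(1-9\varepsilon^2)\|\Phi^*e_k\|^2\ge\tfrac23\sigma\|e_k\|\|x_{k+1}-x_k\|.$$
Thus $\sigma\|x_{k+1}-x_k\|\le3(\|e_k\|-\|e_{k+1}\|)$, so a call has path length at most $3\|e\|/\sigma$. This statement is invariant under rescaling. Summing over calls, each network stays within distance
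$$R=2500\,\mathcal E_0\,\sigma^{-1}a^{-3/2}\delta^{-7/4}$$
of its initialization, where $\sigma$ is $\sigma_L$ or $\sigma_R$.

It therefore suffices to have the Jacobian bound on the ball of radius $2R$ around the initialization. Indeed, take a $C^1$, $1$-Lipschitz radial map $\pi$ into that ball which is the identity on the ball of radius $3R/2$. The theorem applies to the classes $\Phi x+g(\pi(x))$, and their iterates never leave the region where they equal the original classes.

Now let $\Phi$ be the Jacobian of a width-$m$ network at initialization. We have $\|\Phi\|^2\le\operatorname{tr}\Phi\Phi^*\le1$, so the step sizes are admissible for all $K_L,K_R$. By the law of large numbers, $\Phi\Phi^*\to\Gamma D$ in probability. So, with probability tending to one, both Jacobians are surjective with least singular value above a fixed $\sigma_0>0$. On this event, $a\ge2\min\{\alpha,\beta\}\sigma_0^2$.

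The initial outputs have second moment at most $1$. Hence $R$ is bounded in probability, uniformly in $K_L,K_R$. Since $|\tanh''|\le1$, the Jacobian is $m^{-1/2}$-Lipschitz, and it deviates by at most $2R/\sqrt m$ on the ball. This tends to zero in probability, which proves convergence.

For independent initializations, $\|\theta^0-w^0\|\to\infty$ in probability, while each parameter moves by at most its radius $R$. This proves the last claim. ∎

## B Proof of Theorem 5.1

We prescribe a growing trajectory in which a slowly rotating mode and an alternating mode feed each other. We then build a class that realizes it. All implied constants are absolute, and $\delta$ is sufficiently small.

**The chain and the linear part.** Take the deterministic cycle on $n=2\lceil\delta^{-1/2}\rceil$ states with zero reward, so $v^\star=0$. Let $\omega=2\pi/n\asymp\sqrt\delta$. The real Fourier basis gives an orthogonal, $P$-invariant splitting $\mathbb V=\mathbb C\oplus\mathbb R\oplus\mathbb V'$. Here $P$ acts as $e^{i\omega}$ on $\mathbb C$ and as $-1$ on $\mathbb R$.

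Put $K=K_L$ and
$$\mu=1-4^{-1/K},\qquad\lambda=\min\{1,\log(1/\delta)/K\},\qquad B=(\delta\lambda/\mu)^{1/4}.$$
Then $3/(4K)\le\mu\le\lambda$ and $(1-\lambda)^K\le\delta$. Moreover,
$$B^4\le\tfrac43\delta\min\{K,\log(1/\delta)\}\le1.$$
The parameter space is $\mathbb V\times\mathbb R$, in orthonormal coordinates. We call its last coordinate the clock. Set $\alpha=\beta=1/2$ and
$$\Phi(z,x,x',\text{clock})=(\sqrt\mu\,z,\sqrt\lambda\,x,\sqrt\lambda\,x').$$
Thus $\sigma=\sqrt\mu$ and $2\alpha\|\Phi\|^2=\lambda$. It suffices to obtain divergence with $\varepsilon=O(B^3)$.

**The outer iterates.** Let $q_1=(1-\mu)^{K_R}\le1/4$ and $q_2=(1-\lambda)^{K_R}\le\delta$. Define
$$\varphi=\frac{\omega}{\frac43+\frac{q_1}{1-q_1}}\asymp\sqrt\delta,\qquad\Lambda=1+i\varphi,\qquad R=|\Lambda|=1+O(\delta).$$
Note that $R>1$. Write $[z,x]_t=(z\Lambda^t,\ xB(-R)^t,\ 0)\in\mathbb V$. The online values will be $[1,1]_t$ and the target-network values will be $[c_1,c_2]_t$, where
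$$c_1=\frac{(1-q_1)\Lambda}{\Lambda-q_1}=1-\frac{q_1}{1-q_1}i\varphi+O(\delta),\qquad c_2=\frac{(1-q_2)R}{R+q_2}=1+O(\delta).$$
For the linear class $\Phi$, Replicate multiplies the two residual coordinates by $q_1$ and $q_2$. With target $[1,1]_{t+1}$, it therefore sends $[c_1,c_2]_t$ to $[c_1,c_2]_{t+1}$, as required.

The Lookahead target is $y^t=[y_1,y_2]_t$, where
$$y_1=\gamma e^{i\omega}c_1=1+\tfrac43i\varphi+O(\delta),\qquad y_2=-\gamma c_2=-1+O(\delta).$$

**The inner residuals.** We need residuals $e^{t,k}=[z_k,x_k]_t$ with endpoints
$$z_0=1-y_1,\qquad z_K=\Lambda-y_1,\qquad x_0=1-y_2,\qquad x_K=-R-y_2.$$
These satisfy $|z_0|\asymp\sqrt\delta$, $z_K-z_0/4=O(\delta)$, $x_0=2+O(\delta)$ and $x_K=O(\delta)$. Interpolate them by
$$z_{k+1}=(1-\mu)z_k+p(1-\lambda)^k,\qquad x_{k+1}=(1-\lambda)x_k+p',$$
where $0^0=1$, and $p\in\mathbb C$ and $p'\in\mathbb R$ are chosen to reach the endpoints. The coefficient of $p$ in $z_K$ and that of $p'$ in $x_K$ are both at least $(1-\delta)/(4\lambda)$. Hence $p,p'=O(\lambda\delta)$.

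It follows that $z_k=(1-\mu)^kz_0+O(\delta)$ and $x_k=(1-\lambda)^kx_0+O(\delta)$. Since $(1-\mu)^k\ge1/4$ and $B\le1$,
$$R^t\big(\sqrt\delta+B(1-\lambda)^k\big)=O(\|e^{t,k}\|).\tag{9}$$

Define the parameter-space vectors
$$b^{t,k}=-\Big(\big[p(1-\lambda)^k/\sqrt\mu,\ p'/\sqrt\lambda\big]_t,\ \ \sigma B^3\|e^{t,k}\|\Big).$$
Then $e^{t,k+1}=(I-\Phi\Phi^*)e^{t,k}-\Phi b^{t,k}$. We have $|p|/\sqrt\mu=O(\sigma B^4)$ and $B|p'|/\sqrt\lambda=O(\sigma B^3\sqrt\delta)$, so (9) gives
$$\|b^{t,k}\|=O(\sigma B^3)\|e^{t,k}\|.\tag{10}$$

**The function class.** Let $w^{0,0}$ have clock $0$ and satisfy $\Phi w^{0,0}=[1,1]_0$. Define
$$w^{t,k+1}=w^{t,k}-\Phi^*e^{t,k}-b^{t,k},\qquad w^{t+1,0}=w^{t,K}.$$
By induction, $\Phi w^{t,k}=y^t+e^{t,k}$. By (9), each step advances the clock by at least a fixed positive amount. So for some $\varrho\in(0,1/2]$, the closed balls of radius $\varrho$ around the points $w^{t,k}$, for $t\ge0$ and $0\le k<K$, are disjoint and locally finite.

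Let $M^{t,k}w=\langle b^{t,k},w\rangle\,e^{t,k}/\|e^{t,k}\|^2$. Take a smooth radial cutoff $\eta$ with values in $[0,1]$, equal to $1$ near $0$, supported in the unit ball, and with $\|\nabla\eta\|=O(1)$. Set
$$v_w=\Phi w+\sum_{t\ge0}\sum_{k<K}\eta\Big(\frac{w-w^{t,k}}{\varrho}\Big)M^{t,k}(w-w^{t,k}).$$
This map is $C^\infty$. By (10), its Jacobian satisfies $\|J(w)-\Phi\|=O(\sigma B^3)$ everywhere. Since $\Phi$ is surjective, the class is $O(B^3)$-linear for small $\delta$.

At the prescribed points,
$$v_{w^{t,k}}=\Phi w^{t,k},\qquad J(w^{t,k})^*e^{t,k}=\Phi^*e^{t,k}+b^{t,k}.$$
So Lookahead with target $y^t$ follows the prescribed path.

Start the target network at clock $-1$ with $\Phi\theta^0=[c_1,c_2]_0$. Near the hyperplane where the clock equals $-1$, the class equals $\Phi$. Replicate therefore stays in this hyperplane and acts linearly. The hyperplane also contains a zero of $v$, so $\mathcal F_{value}\ne\emptyset$. By induction LR generates the prescribed trajectory, and $\mathcal E_t\ge R^t\to\infty$.

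For TD with hard updates, repeat the construction with $q_1=q_2=0$. Then $c_1=c_2=1$, which matches the update $\theta^t=w^t$. ∎
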